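# THE PRICE OF NOISE COLOR IN NULLSPACE ESTIMATION

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider estimating the nullspace of an $M\times N$ matrix of fixed rank $r$, where $M\ge N>r$ and $M\ge r+2$, in Gaussian noise of known covariance. A non-iterative estimator is known to reach the Cramér-Rao Bound (CRB) as the noise vanishes with its color held fixed. We determine, up to a factor $O(\log^3N)$, the smallest multiple of the CRB matrix that can be guaranteed for all colors of condition number at most $\kappa$. When the signal dominates the noise in spectral norm, this multiple is $\sqrt{(1+\gamma M)(1+\gamma N)}$. Here $\gamma=\kappa\sigma^2/s^2$, $\sigma^2$ bounds the noise variance in every direction, and $s$ is the signal strength. A new non-iterative estimator achieves the upper bound, and the lower bound applies to all estimators. Assuming injective one-way functions, we also construct square rank-one problems, with $\gamma$ a large power of $N$, on which maximum likelihood attains the CRB while every polynomial-size estimator loses almost the full factor.**

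## I. Introduction

Fitting a low-rank matrix to data in colored noise leads to weighted low-rank approximation. This problem is NP-hard [4] and is usually attacked iteratively [2], [3]. Viberg and McKelvey [1] showed that their NullSpace Estimator (NSE), which only solves linear equations, attains the CRB for any noise color as the Signal-to-Noise Ratio (SNR) tends to infinity.

The color is fixed in this limit. However, their motivating examples, missing data and strong clutter, have ill-conditioned covariances. We therefore ask what can be guaranteed at a given SNR and a given condition number, by the NSE or by any improvement of it.

For Gaussian noise, fixed rank, $M\ge r+2$ and $s^2$ above a constant times $M\sigma^2$, we show that the best guarantee for the nullspace parameters is

$$\Phi=\sqrt{(1+\gamma M)(1+\gamma N)},\qquad \gamma=\kappa\sigma^2/s^2, \tag{1}$$

times the CRB, up to a factor $O(\log^3N)$. Thus no SNR is high enough for all colors. The upper bound is achieved without iterating (Section III), so iterations can improve the worst case by at most this logarithmic factor (Section IV).

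We also show that the loss can be purely computational. Under a standard cryptographic assumption, nearly the same factor separates polynomial-size estimators from Maximum Likelihood (ML) on certain rank-one problems. Earlier work is discussed in Section V.

## II. Problem Formulation

### A. Parameterization and the CRB

The data are

$$Y=X+E\in\mathbb R^{M\times N},\qquad \operatorname{vec}(E)\sim\mathcal N(0,C),$$

where $C$ and the rank $r<N\le M$ of $X$ are known. Put $p=N-r$. As in [1], we write

$$X=L\,[\,I_r\ \ \Theta\,],\qquad \mathbf N(\Theta)=\begin{bmatrix}-\Theta\\ I_p\end{bmatrix},$$

so that $\mathbf N(\Theta)$ spans the nullspace. The parameter of interest is $\theta=\operatorname{vec}(\Theta)$, of dimension $d=rp$. Define

$$A=I_p\otimes L,\qquad \Omega(\Theta)=\operatorname{Cov}\big(\operatorname{vec}(E\,\mathbf N(\Theta))\big),\qquad J=A^T\Omega(\Theta)^{-1}A .$$

By [1, Theorems 1 and 2], $J^{-1}$ is the CRB for $\theta$ when $L$ is unknown. We use its two standard variational forms,

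$$g^TJ^{-1}g=\min\big\{\operatorname{Var}\langle D,E\,\mathbf N(\Theta)\rangle:\ \operatorname{vec}(L^TD)=g\big\}, \tag{2}$$

$$g^TJ^{-1}g=\max_{\dot X\neq0}\ (g^T\dot\theta)^2/\|\dot X\|^2_{C^{-1}} . \tag{3}$$

In (3), $\dot X$ is the first-order change of $X$ caused by a change $(\dot L,\dot\theta)$ of the parameters. Throughout, $|\cdot|$ is the Euclidean norm, $\|\cdot\|$ is the spectral norm, and $\lesssim$ hides constants that depend only on $r$.

### B. The Loss Factor

Consider the classes

$$\mathcal X=\{X:\ \sigma_{\min}(L)\ge s,\ \|\Theta\|\le1\},\qquad \mathcal C=\{C:\ (\sigma^2/\kappa)I\le C\le\sigma^2I\}.$$

The *loss factor* of an estimator at $(X,C)$ is the smallest $\rho$ such that

$$\mathrm E[(\hat\theta-\theta)(\hat\theta-\theta)^T]\le\rho\,J^{-1}.$$

This is the matrix comparison made in [1, Theorem 2]. The best possible guarantee is

$$\rho^*=\sup_{C\in\mathcal C}\ \inf_{\hat\theta}\ \sup_{X\in\mathcal X}\ \rho .$$

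The estimator may be biased or randomized, and it may depend on $C$ and $s$. In all proofs we rescale so that $\sigma=1$.

**Remark 1** Let $\mathrm{SNR}=s^2/(MN\sigma^2)$, a lower bound on the average SNR per entry. Then (1) has three regimes.

| Range | Order of $\Phi$ |
|---|---|
| $\mathrm{SNR}\ge\kappa/N$ | $1$ |
| $\kappa/M\le\mathrm{SNR}\le\kappa/N$ | $\sqrt{\kappa/(N\cdot\mathrm{SNR})}$ |
| $\mathrm{SNR}\le\kappa/M$ | $\kappa/(\sqrt{MN}\cdot\mathrm{SNR})$ |

Our bounds match up to constants in the first two regimes. The logarithmic gap occurs only in the third. □

## III. A Split-Data Nullspace Estimator

We modify the NSE in three ways. Its ingredients are computed from independent copies of the data, the weighting is diagonally loaded, and the residual is compressed to $d$ equations. In this section $s^2\ge c_0M$, where $c_0$ is a sufficiently large absolute constant.

### A. The Estimator

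*1) Copies.* Draw independent $G_1,\dots,G_7$ with $\operatorname{vec}(G_k)\sim\mathcal N(0,7C)$, and let $\bar G$ be their average. Put

$$Y^{(k)}=Y+G_k-\bar G=X+E^{(k)}.$$

The cross-covariances of the noises are $C+7C(\delta_{kl}-1/7)=7C\delta_{kl}$, so the copies are independent. Subscripts 1 and 2 on data and noise matrices denote the first $r$ and the last $p$ columns.

*2) Pilots.* Let $U$ be an orthonormal basis for the columns of $Y_1^{(1)}$, and put

$$\Theta_0=(U^TY_1^{(2)})^{-1}U^TY_2^{(2)}.$$

Reset $\Theta_0$ to zero if it is undefined or has norm above 2. Compute $\Theta_1$ in the same way from copies 3 and 4.

*3) Weighting.* Let $\nu=N/s^2$, and choose a square $W$ with $W^TW=(\Omega(\Theta_1)+\nu I)^{-1}$. Put $A_k=W(I_p\otimes Y_1^{(k)})$ for $k=5,6$. Let $Q$ have $d$ orthonormal columns whose span contains that of $A_5$, and define

$$T=Q^TA_6,\qquad S=(T^TT+s^2I)^{-1}.$$

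*4) Estimate.* With $\theta_0=\operatorname{vec}(\Theta_0)$, the estimate is

$$\hat\theta=\theta_0+ST^TQ^TW\operatorname{vec}\big(Y^{(7)}\mathbf N(\Theta_0)\big). \tag{4}$$

### B. Accuracy of the Pilots

Call a random variable *of order $b$* if, for every $q\ge1$, its $L^q$ norm is at most $c(q,r)\,b$. Orders multiply, by Hölder's inequality.

Let $Z$ be a centered Gaussian $m\times n$ matrix with $\operatorname{Var}(x^TZy)\le v$ for all unit vectors $x,y$. A union bound over $1/4$-nets of the two spheres [5, Sec. 4.4] gives

$$\Pr\{\|Z\|>c\sqrt v\,(\sqrt{m+n}+t)\}\le e^{-t^2}. \tag{5}$$

In particular, $\|Z\|$ is of order $\sqrt{v(m+n)}$.

By (5), both $\|E^{(1)}\|$ and $\|E^{(2)}\|$ are at most $s/6$, except with probability $2e^{-cs^2}$. On this event

$$\sigma_{\min}(U^TY_1^{(2)})\ge\sigma_{\min}(Y_1^{(1)})-s/3\ge s/2 .$$

The pilot error before any reset is

$$\Theta_0-\Theta=(U^TY_1^{(2)})^{-1}U^TE^{(2)}\mathbf N(\Theta).$$

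Its norm is at most $\sqrt2/3$, so no reset occurs. Off the event, $\|\Theta_0-\Theta\|\le3$. Applying (5) to the $r\times p$ matrix $U^TE^{(2)}\mathbf N(\Theta)$, conditionally on $U$, shows that $\|\Theta_0-\Theta\|$ is of order $\sqrt N/s=\sqrt\nu$. The same holds for $\Theta_1$.

For a fixed $r\times p$ matrix $H$, on the same event,

$$|\langle H,\Theta_0-\Theta\rangle|\le(2\sqrt r/s)\,\|U^TE^{(2)}\mathbf N(\Theta)H^T\|_F .$$

The last norm has mean square at most $14r\|H\|_F^2$. Since $e^{-cs^2}\lesssim s^{-2}$, the error $\Delta_0=\theta_0-\theta$ satisfies

$$\mathrm E[\Delta_0\Delta_0^T]\lesssim s^{-2}I. \tag{6}$$

Because $C\le I$, the quantity $(x^T\Omega(\Theta)x)^{1/2}$ changes by at most $\|\Theta_k-\Theta\|\,|x|$ when $\Theta$ is replaced by $\Theta_k$. Therefore, for $k=0,1$,

$$\alpha_k^{-1}(\Omega(\Theta)+\nu I)\le\Omega(\Theta_k)+\nu I\le\alpha_k(\Omega(\Theta)+\nu I), \tag{7}$$

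where $\alpha_k=2+2\|\Theta_k-\Theta\|^2/\nu$ is of order 1.

### C. Performance Analysis

Write $\bar A=WA$, $Z_k=A_k-\bar A$ and $K=Q^TZ_6$. Since $Q^T\bar A=T-K$, equation (4) gives

$$\hat\theta-\theta=(s^2S+ST^TK)\Delta_0+ST^Te,\qquad e=Q^TW\operatorname{vec}(E^{(7)}\mathbf N(\Theta_0)).$$

Given copies 1–6, the vector $e$ is centered, and its covariance is at most $7\alpha_0\alpha_1I$ by (7). Moreover, $\Theta_0$ is independent of copies 3–6. Using (6) and the identity $|TSg|^2+s^2|Sg|^2=g^TSg$, we obtain

$$\mathrm E\big[(g^T(\hat\theta-\theta))^2\,\big|\,\text{copies 3–6}\big]\lesssim\big(\alpha_1+\|K\|^2/s^2\big)\,g^TSg. \tag{8}$$

It remains to compare $S$ with $J^{-1}$. Let $\bar Q$ be an orthonormal basis for the columns of $\bar A$, and put

$$\xi=\|\bar Q^TZ_5\|,\qquad\zeta=\|Z_5\|,\qquad\chi=1+(\|K\|+\xi)/s .$$

Take a unit vector $h$, and let $a=\bar Ah$, $z=Z_5h$ and $b=|Q^Ta|$. The vector $a+z$ lies in the span of $Q$, so

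$$|a|^2=a^T(a+z)-a^Tz\le b(|a|+\zeta)+\xi|a| .$$

This implies $|a|^2\le(b+\xi)^2+2b\zeta$. Now let $\tau^2=h^TS^{-1}h=|Th|^2+s^2$. Then $b+\xi\le|Th|+\|K\|+\xi\le\chi\tau$ and $\zeta\le\tau\zeta/s$. As $h$ was arbitrary,

$$\bar A^T\bar A\le(\chi^2+2\chi\zeta/s)\,S^{-1}. \tag{9}$$

Since $\mathbf N^T\mathbf N\ge I$, we have $\Omega\ge I/\kappa$ at every parameter value. Hence $\Omega(\Theta)+\nu I\le(1+\gamma N)\Omega(\Theta)$, and (7) yields

$$J\le\alpha_1(1+\gamma N)\,\bar A^T\bar A. \tag{10}$$

Finally, $\|W\|^2\le1/\mu$, where $\mu=1/\kappa+\nu$. Note that

$$\mu s^2=(1+\gamma N)/\gamma\ge N.$$

The $d\times d$ matrices $\bar Q^TZ_5$ and $K$ are centered Gaussian, conditionally on $W$ and on $(W,Q)$ respectively. Both satisfy the hypothesis of (5) with $v=7/\mu$. Since $d\le rN$, both $\|K\|/s$ and $\chi$ are of order 1. Also, $\zeta\le\|E_1^{(5)}\|/\sqrt\mu$, so $\zeta/s$ is of order $\sqrt{\gamma M/(1+\gamma N)}$.

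Inserting (9) and (10) into (8) and taking expectations gives

$$\rho\lesssim(1+\gamma N)\left(1+\sqrt{\frac{\gamma M}{1+\gamma N}}\right)\le2\Phi .$$

This establishes the upper bound.

**Theorem 1:** Let $s^2\ge c_0M\sigma^2$. For every $C\in\mathcal C$ and $X\in\mathcal X$, the non-iterative estimator (4) has loss factor $\rho\lesssim\Phi$.

## IV. Lower Bounds

We now assume $M\ge r+2$ and $s^2\ge M$, and we fix $\varepsilon=1/100$.

### A. Preliminaries

It suffices to treat rank one. Given a rank-one problem $\ell\,[1\ \ \theta^T]$ of size $(M-r+1)\times(N-r+1)$, take $L=\operatorname{diag}(\ell,sI_{r-1})$. Let $\Theta$ have first row $\theta^T$ and zeros elsewhere. The added entries of $X$ are known constants, and we give them independent unit noise. They carry no information. Padding $D$ in (2) with zero rows shows that the CRB for an entry of $\theta$ does not increase. The dimensions change by at most a factor $r$.

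So let $r=1$ and $M\ge3$. We use matrices

$$X=\ell w^T/s,\qquad\ell=(s,u),\qquad w=(s,v),\qquad\theta=v/s. \tag{11}$$

They belong to $\mathcal X$ when $|v|\le s$. We draw them at random, with first parameter $\theta_*=\omega\varepsilon/s$ for a uniform sign $\omega$.

Suppose that the two laws of $Y$ given $\omega$ are within total variation $1/2$. Any estimator then gets the sign of $\theta_*$ wrong with probability at least $1/4$. If the CRB for $\theta_*$ is at most $V$ at every matrix drawn, it follows that

$$\sup_X\rho\ge\varepsilon^2/(4s^2V). \tag{12}$$

To bound total variation we use Pinsker's inequality and the following calculation. For $0\le\beta,\beta'\le1$, let $p_\pm$ be the density of a uniformly signed copy of $(\beta,\pm\beta')$ plus $\mathcal N(0,I_2)$ noise. Let $\phi$ be the standard normal density on $\mathbb R^2$. Then $p_-\ge\phi/\mathrm e$, and

$$\int\frac{(p_+-p_-)^2}{\phi}=2\cosh(\beta^2+\beta'^2)-2\cosh(\beta^2-\beta'^2)=4\sinh(\beta^2)\sinh(\beta'^2).$$

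The Kullback-Leibler divergence is at most the chi-square divergence, so

$$\mathrm{KL}(p_+\|p_-)\le16\beta^2\beta'^2. \tag{13}$$

### B. Two Unfavorable Noise Colors

**Example 1** *One accurate column*

Take $v=(\omega\varepsilon,0,\dots,0)$. With $u=0$ and $C=I$, the two matrices differ by $2\varepsilon$ in one entry, and we may take $V=2/s^2$. Thus $\rho^*\gtrsim1$ always.

Now suppose $1/M\le\gamma\le1$. Let $u$ have independent uniform entries $\pm\beta$, where $\beta^4=1/(\gamma M)$. Let $C$ be diagonal, with variance $1/\kappa$ in the second column below the first row, and variance 1 elsewhere.

After whitening, (13) applies to each row below the first, with $\beta'=\varepsilon\sqrt\gamma\,\beta$. The total divergence is at most $16M\varepsilon^2\gamma\beta^4+2\varepsilon^2=18\varepsilon^2$.

In (2), let $D$ have first column $(0,u)/|u|^2$ and zeros elsewhere. This bounds the CRB by

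$$(1/\kappa+\varepsilon^2/s^2)/|u|^2\le2/(\kappa|u|^2).$$

Hence (12) gives

$$\rho^*\gtrsim\gamma|u|^2\gtrsim\sqrt{\gamma M}\qquad(1/M\le\gamma\le1). \tag{14}$$

**Example 2** *A ladder of hidden signs*

By (13), a pair $(b,\omega tb)$, with $b$ random of length $m$, can hide $\omega$ as long as $t|b|^2\ll\sqrt m$. Halving $t$ therefore allows twice the energy. We place such pairs alternately in the two factors of $X$, and join consecutive pairs by accurate measurements. These measurements determine $\theta_*$ very precisely to first order, but they reveal nothing about its sign.

*The signal.* Assume $\kappa\ge2$, and let $n=\max(1,\lfloor\log_4N\rfloor)$. Then $\sqrt N/2\le2^n\le\sqrt{2N}$. Level $k\in\{0,\dots,n\}$ consists of two subvectors

$$b_k\quad\text{and}\quad a_k=\omega t_kb_k .$$

They are subvectors of $w$ when $n-k$ is even, and of $\ell$ when $n-k$ is odd. All these subvectors are disjoint.

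Level $n$ consists of the first two entries of $w$. Thus $b_n=s$, $a_n=\omega\varepsilon$ and $t_n=\varepsilon/s$.

For $k<n$, the subvectors lie in $u$ or in $v$, with respective lengths

$$m_k=\lfloor(M-1)/(2n)\rfloor\quad\text{or}\quad m_k=\lfloor(N-2)/(2n)\rfloor .$$

The second case occurs only if $n\ge2$. Consequently $nm_k\ge M/6$ or $nm_k\ge N/6$, respectively. Let $t_k=2^{-k}$, and give $b_k$ independent uniform entries $\pm\beta_k$, where

$$\beta_k^2=\varepsilon2^k/\sqrt{nm_k}\le2\varepsilon .$$

The remaining entries of $u$ and $v$ are zero. Then $|u|,|v|\le s$, so $X\in\mathcal X$.

Put $h_k=t_k|b_k||b_{k-1}|$. Direct substitution gives

$$h_k^2=\frac{\varepsilon^2\sqrt{m_km_{k-1}}}{2n}\quad(1\le k<n),\qquad h_n^2=\varepsilon^32^{n-1}\sqrt{\frac{m_{n-1}}{n}} .$$

Level $n-1$ lies in $\ell$, and consecutive levels lie in different factors. Therefore

$$h_k^2\gtrsim\sqrt{MN}/n^2,\qquad1\le k\le n. \tag{15}$$

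*The noise.* Define

$$F_0(X)=(a_1a_0^T-t_1b_1b_0^T)/s,$$

$$F_k(X)=\big(a_kb_{k-1}^T-(t_k/t_{k-1})\,b_ka_{k-1}^T\big)/s,\qquad1\le k\le n .$$

Each outer product, divided by $s$, is a block of $X$ or of $X^T$. So $F=(F_0,\dots,F_n)$ is a fixed linear map on matrices, and it vanishes at every matrix drawn above.

Each coordinate of $F$ involves two entries of $X$, with coefficients at most 1 in magnitude, and no entry is used twice. Hence $\|F\|^2\le2$, and

$$C^{-1}=I+\lambda^2F^TF,\qquad\lambda^2=(\kappa-1)/4, \tag{16}$$

defines a covariance in $\mathcal C$. Every noise entry is correlated with at most one other.

*The sign is hidden.* Let $Y'$ be $X$ plus white noise of unit variance, and let $z$ be an independent standard normal vector. Comparing means and covariances shows that, given $X$,

$$\operatorname{vec}(Y)\ \overset{d}{=}\ C\big(\operatorname{vec}(Y')+\lambda^2F^TF(X)+\lambda F^Tz\big). \tag{17}$$

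Since $F(X)=0$, it suffices to compare the two laws of $Y'$. We change the sign first in $\ell$ and then in $w$.

Given $w$, the statistic $Y'w/|w|\sim\mathcal N(|w|\ell/s,I)$ is sufficient for $\ell$, and $|w|^2/s^2\le2$. By (13), changing the sign in $\ell$ costs a divergence of at most

$$\sum_{k<n}64\,m_kt_k^2\beta_k^4=64\varepsilon^2 .$$

Conditioning on $\ell$ gives the same bound for the change in $w$, plus $4\varepsilon^2$ for level $n$. By Pinsker's inequality and the triangle inequality, the total variation is at most $12\varepsilon<1/4$.

*The CRB is small.* Consider any first-order change $(\dot\ell,\dot w)$. The parameterization fixes the first entry of $w$, so $\dot b_n=0$. Define

$$c_k=\dot a_k-\omega t_k\dot b_k,\qquad y_k=\frac{b_k^Tc_k}{t_k|b_k|^2}.$$

Then $\dot\theta_*=t_ny_n$. Differentiation gives

$$sF_0(\dot X)=\omega(c_1b_0^T+t_1b_1c_0^T),\qquad sF_k(\dot X)=c_kb_{k-1}^T-(t_k/t_{k-1})\,b_kc_{k-1}^T .$$

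Multiply on the left and right by the unit vectors along the corresponding $b$'s. This gives

$$s\|F_0(\dot X)\|_F\ge h_1|y_1+y_0|,\qquad s\|F_k(\dot X)\|_F\ge h_k|y_k-y_{k-1}| .$$

On the other hand,

$$y_n=\tfrac12(y_1+y_0)+\tfrac12(y_1-y_0)+\sum_{k=2}^n(y_k-y_{k-1}).$$

The Cauchy-Schwarz inequality, (15) and (16) now yield

$$y_n^2\lesssim\frac{n^3s^2}{\sqrt{MN}}\,|F(\dot X)|^2\lesssim\frac{n^3}{\gamma\sqrt{MN}}\,\|\dot X\|_{C^{-1}}^2 .$$

By (3), the CRB for $\theta_*$ is at most

$$V\lesssim\frac{n^3}{s^2\gamma\sqrt{MN}} . \tag{18}$$

Thus (12) gives $\rho^*\gtrsim\gamma\sqrt{MN}/\log^3N$.

### C. The Worst-Case Loss

If $\kappa<2$, then $\gamma\sqrt{MN}\le2$, and the conclusion of Example 2 already follows from $\rho^*\gtrsim1$. If $\gamma\ge1$, that conclusion implies $\rho^*\gtrsim\sqrt{\gamma M}$, which extends (14). Finally, $\Phi\le\sqrt{1+2\gamma M}+\gamma\sqrt{MN}$. Together with Theorem 1, these observations prove the main result.

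**Theorem 2:** Let $M\ge r+2$ and $s^2\ge M\sigma^2$. Then

$$\rho^*\gtrsim\sqrt{1+\gamma M}+\frac{\gamma\sqrt{MN}}{\log^3N}.$$

If also $s^2\ge c_0M\sigma^2$, then

$$\Phi/\log^3N\ \lesssim\ \rho^*\ \lesssim\ \Phi,$$

and the logarithm can be omitted when $\gamma N\le1$.

### D. Computational Cost of Efficiency

In Example 2 the data do not determine the sign, so ML fails as well. One might hope that a fast method can be efficient whenever ML is. The next result rules this out, under a cryptographic assumption.

Here the ML estimate is read from a minimizer of $\|Y-X'\|_{C^{-1}}$ over all matrices of rank at most one. It is reset to zero if it is undefined or has norm above 2. A *polynomial-size estimator* is a family of possibly randomized Boolean circuits of size polynomial in $N$, reading $Y$ to polynomially many bits. The circuits may depend arbitrarily on $C$.

**Theorem 3:** Assume that there is an injective one-way function secure against polynomial-size circuits. There is an absolute constant $q_0$ with the following property. Fix $\delta\in(0,1)$ and integers $q_1\ge2$ and $q_2\ge q_0$. Let $r=1$, $M=N$, $s=N^{q_1}\sigma$ and $\gamma=N^{q_2}$. For large $N$ there are a covariance $C_N\in\mathcal C$ and a finite set $\mathcal X_N\subset\mathcal X$ such that:

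1. The loss factor of ML tends to 1 as $N\to\infty$, uniformly on $\mathcal X_N$.
2. Every polynomial-size estimator has $\max_{\mathcal X_N}\rho\ge\gamma N^{1-\delta}$ for all large $N$.

*Proof:* The construction is given in the appendix.

On these problems the estimator (4) has $\rho\lesssim\gamma N$, so the exponents of both $\gamma$ and $N$ are sharp. The SNR is $N^{2q_1-2}$, which can be an arbitrarily high power of $N$.

## V. Relation to Previous Work

Nullspace formulations of weighted low-rank approximation go back to [2], [3]. The linear parameterization, the weighting $\Omega^{-1}$ and the formula for $J$ are taken from [1]. The limit studied there has $\gamma\to0$, so our lower bounds do not contradict its results. In that limit [1] obtains the exact first-order covariance, whereas Theorem 1 gives up a constant in exchange for uniformity.

Minimax rates for singular subspaces in white noise are given in [9]. Sharp asymptotic limits are known for groupwise variances [10] and for Kronecker covariances [11]. Statistical and low-degree lower bounds for detection under general variance profiles appear in [12]. These works concern structured covariances. They do not compare the error with the CRB uniformly over all colors.

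Example 1 adapts a known phenomenon from econometrics: with $M$ weak instruments, the concentration parameter must exceed $\sqrt M$ [13], [14]. The comparison of two mixtures in (12) is also standard [6]. The estimator (4) borrows split-sample instruments [15] and the device of splitting a Gaussian observation by adding noise, see e.g. [16]. To our knowledge, the ladder in Example 2, the uniform bound in Theorem 1 and the resulting law (1) are new.

The hardness results [4], [17] concern optimization on worst-case data. Theorem 3 concerns estimation from data drawn from the assumed Gaussian model, at high SNR and with ML efficient. Deriving hardness of learning from cryptography is an established method [18]. The commitment scheme [7], [8] and the encoding of circuits by quadratic equations are standard. Combining them with the ladder is what produces the nearly tight factor.

## VI. Conclusions

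For Gaussian noise, fixed rank, $M\ge r+2$ and $s^2\ge c_0M\sigma^2$, the worst-case price of noise color in nullspace estimation is $\sqrt{(1+\gamma M)(1+\gamma N)}$, up to $O(\log^3N)$. In this range, a bounded multiple of the CRB can be guaranteed exactly when the SNR is at least of order $\kappa/N$. A non-iterative estimator is nearly optimal throughout.

We have not determined whether the logarithm is necessary, nor the dependence on a growing rank. The results concern the CRB matrix of the nullspace parameters. The corresponding law for the total mean square error of $\hat X$ is not addressed.

## Appendix

We prove Theorem 3. Exponents written $O(1)$ are absolute constants.

*Construction.* Let $f$ be the injective one-way function. Commit to a bit $c$ by publishing

$$(f(x),\ y,\ \langle x,y\rangle\oplus c),$$

where $x,y$ are uniform $k$-bit strings and the inner product is modulo 2. This map is injective in $(c,x,y)$. By the Goldreich-Levin theorem, polynomial-size circuits distinguish commitments to 0 and to 1 with only negligible advantage [7], [8, Sec. 4.4.1].

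Build the ladder in the leading $N_0\times N_0$ block, with $N_0=\lceil N^{1-\delta/2}\rceil$. It uses at most $2N_0$ independent signs, including $\omega$. Commit to each of them independently, with $k=\lfloor N^{\delta'}\rfloor$. For small enough fixed $\delta'>0$, a NAND circuit with at most $N-N_0$ wires computes all the commitments and the signs of all nonzero ladder entries. Its inputs are the independent signs and the commitment randomness.

Index rows and columns from 0. Give each wire its own index $j\ge N_0$, and put $u_j=v_j=x_j/N$, where $x_j\in\{0,1\}$ is the value of the wire. Unused entries are zero. Let $\mathcal X_N$ be the set of the resulting matrices (11).

Let $G$ be the linear map with the following coordinates:

- (a) $X_{00}$.
- (b) $X_{j0}-X_{0j}$ and $X_{jj}-X_{j0}/(Ns)$, for each wire $j$.
- (c) $X_{ij}+X_{l0}/(Ns)$, for each gate $x_l=1-x_ix_j$.
- (d) $X_{j0}$, for each wire carrying an output bit of a commitment.
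- (e) $X_{i0}-2N\alpha_iX_{j0}$, for each non-wire entry of $u$, written as $u_i=\alpha_i(2x_j-1)$ with a wire $j$ and a constant $\alpha_i\in[0,1]$. The entries of $v$ are treated likewise.

On $\mathcal X_N$, the coordinates (d) give the commitments, and all other coordinates are constant. Also $\|G\|\le N^{O(1)}$. Define $C=C_N\in\mathcal C$ by

$$C^{-1}=I+(\kappa-1)\left(\frac{F^TF}{4}+\frac{G^TG}{2\|G\|^2}\right).$$

*Polynomial-size estimators.* Draw the circuit inputs uniformly. As in (17), $Y$ can be generated from the white-noise observation $Y'$, the value $G(X)$ and independent noise. We modify this experiment twice.

First, set the wire entries of $u$ and $v$ to zero when generating $Y'$. This moves its mean by $O(N^{-1/2})$ in Frobenius norm, and so changes the experiment by $o(1)$ in total variation.

The data can now be generated from the signs and the commitments, without the commitment randomness. A polynomial-size circuit can do so to the required precision, with negligible error, if the fixed matrices are stored to polynomially many bits.

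Second, replace the commitments one at a time by commitments to 0. By the hiding property, this changes the probability that a polynomial-size estimator finds the sign of $\theta_*$ by $o(1)$.

The data now depend on $\omega$ only through the white-noise observation of the ladder. By Example 2, the sign is wrong with probability at least $3/8$. In the original experiment it is therefore wrong with probability at least $1/4$, for large $N$.

The proof of (18) used only $C^{-1}\ge\lambda^2F^TF$, so it still applies with dimensions $N_0$. As in (12),

$$\max_{\mathcal X_N}\rho\gtrsim\gamma N_0/\log^3N,$$

which proves part 2.

*Identifiability.* Let $\varphi$ list the entries in the first row and column of $X\in\mathcal X_N$. Let $X'$ have rank at most one, with corresponding list $\varphi'$. We claim that

$$t:=\|X'-X\|_{C^{-1}}\le4N\quad\Longrightarrow\quad|\varphi'-\varphi|\le tN^{O(1)}\gamma^{-1/2}. \tag{19}$$

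Write $\eta$ for any quantity bounded in magnitude by $tN^{O(1)}\gamma^{-1/2}$. For $q_0$ large, all such quantities below are $o(1)$.

Since $C^{-1}\ge I$, we have $X'_{00}\ge s/2$, and the other entries of $\varphi'$ are $O(N)$. The rank condition gives $X'_{ij}=X'_{i0}X'_{0j}/X'_{00}$. As $\kappa=\gamma s^2$, every coordinate of $G(X'-X)$ is $\eta/s$. By (a), it follows that $sX'_{ij}=X'_{i0}X'_{0j}+\eta$ for $i,j\ge1$.

Put $x_j'=NX'_{j0}$ for each wire. Then (b) and (c) give

$$NX'_{0j}=x_j'+\eta,\qquad x_j'^2-x_j'=\eta,\qquad x_i'x_j'+x_l'=1+\eta .$$

Thus each $x_j'$ is within $\eta$ of a bit, and these bits satisfy all the gates. By (d), they produce the true commitments. Injectivity forces them to be the true wire values. Now (e) controls the remaining entries, and (19) follows.

*Efficiency of ML.* Near $X$, the list $\varphi$ parameterizes the rank-one matrices. Let $B$ and $H$ be the Jacobians of $C^{-1/2}\operatorname{vec}(X)$ and of $\theta$ with respect to $\varphi$. Letting $t\to0$ in (19) gives $\|B^+\|\le N^{O(1)}\gamma^{-1/2}$. The CRB does not depend on the parameterization, so $J^{-1}=H(B^TB)^{-1}H^T$. Hence $P=J^{1/2}HB^+$ satisfies $PP^T=I$.

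The whitened noise $z=C^{-1/2}\operatorname{vec}(E)$ has $|z|\le2N$, except with probability at most $e^{-N^2/2}$. Work on this event, and now let $\eta$ denote any quantity bounded by $N^{O(1)}\gamma^{-1/2}$.

The ML matrix is within $2|z|$ of $X$ in the $C^{-1}$ norm. By (19), its error $\Delta=\hat\varphi-\varphi$ has norm at most $\eta$. So does the linearized solution $\Delta_*=B^+z$.

Near $\varphi$, the second derivatives of $X$ are $O(1/s)$ and those of $\theta$ are $O(1/s^2)$. Also $\|C^{-1/2}\|\le s\sqrt\gamma$ and $\|J\|\le\kappa|\ell|^2\le2\gamma s^4$. At both $\Delta$ and $\Delta_*$, the first-order Taylor remainders of $C^{-1/2}\operatorname{vec}(X)$ and of $J^{1/2}\theta$ are therefore at most $\sqrt\gamma\cdot N^{O(1)}/\gamma=\eta$.

Optimality of ML gives $|z-B\Delta|\le|z-B\Delta_*|+\eta$. By Pythagoras' theorem, $|B(\Delta-\Delta_*)|^2\le\eta$. Consequently,

$$J^{1/2}(\hat\theta-\theta)=Pz+o(1)$$

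in Euclidean norm, uniformly on the event and on $\mathcal X_N$.

Off the event, $|\hat\theta-\theta|\le3$ and $\|J\|$ is polynomial in $N$, so the contribution to the second moments vanishes. Since $Pz$ is exactly standard normal,

$$\big\|J^{1/2}\,\mathrm E[(\hat\theta-\theta)(\hat\theta-\theta)^T]\,J^{1/2}-I\big\|\to0$$

uniformly on $\mathcal X_N$. This proves part 1. ∎
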